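# MINIMAX ESTIMATION OF A BOUNDED LOCATION PARAMETER: THE EXACT TAIL CONDITION FOR BICKEL'S EXPANSION, AND REGULARLY VARYING ERRORS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Minimax, Fisher information, regular variation, least favorable distribution.

**1. Introduction.** Let $Y=\vartheta+X$ be observed, where $|\vartheta|\le s$, and let $R_s$ be the minimax risk for squared error loss. For a standard normal error Bickel (1981) and Levit (1980) showed that, as $s\to\infty$,

$$R_s=1-\pi^2/s^2+o(s^{-2}).\tag{1}$$

The rescaled least favorable distributions tend to the density $\cos^2(\pi t/2)$ on $[-1,1]$. For normal vectors $\pi^2$ is replaced by a Dirichlet eigenvalue; see Bickel (1981) and Berkhin and Levit (1980).

Melkman and Ritov (1987, Theorem 2) proved (1) for every error with mean 0, variance 1 and finite fourth moment. They also let the error distribution range over a family, provided that some moment of order greater than 2 is bounded and that the maximal variance 1 is approached with bounded fourth moments. They showed that (1) fails for a density with tails $c|x|^{-5}$, and for the family of all standardized distributions, and they left open whether their conditions are necessary. Similar expansions have since been found in other models, e.g., by Johnstone and MacGibbon (1992) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). Marchand and Strawderman (2004) review the wider subject. We know of no later weakening of the conditions of Melkman and Ritov.

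This paper finds the exact condition. For a specified error distribution with mean 0 and variance 1,

$$\text{(1) holds if and only if }\ s^4P(|X|>s)\to0 .$$

More generally, take a family with mean 0 and variance at most 1 in which either $X^2$ is uniformly integrable or all members are symmetric. Then (1) holds if and only if the supremum of $E(X^2;|X|\le s)$ over the family is $1-o(s^{-2})$. Neither of the two moment conditions of Melkman and Ritov is therefore necessary. These statements are contained in Theorem 2. Under uniform integrability it also covers a vector parameter restricted to a dilated convex body.

Theorem 5 determines what replaces (1) for a specified error that is regularly varying with index $0<\alpha\le4$, in any fixed dimension. The error is centered if $\alpha>1$, and for $\alpha=4$ we assume that $s^4P(|X|>s)$ has a positive, possibly infinite, limit. The correction term is then of order $s^2P(|X|>s)$, and its constant is the value of a limiting game. In one dimension with $2<\alpha<4$, the $\cos^2$ law gives way to purely atomic distributions with infinitely many atoms (Proposition 8).

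Our estimates are built from the eigenfunction, as in the normal case, and their risk is expanded in the manner of Brown (1979). That very large errors can be recognized and discarded is the idea of the counterexample of Melkman and Ritov. The main difference from their proof is in the lower bound. They evaluate the Bayes risk of the $\cos^2$ prior, which requires the fourth moment at the ends of the interval. We show instead that any nearly minimax estimate is close to $y$ in the interior of the parameter set, so that the boundary need not be examined. The argument borrows the iteration over nested domains used for elliptic equations [see Giaquinta (1983)].

**2. Main results.** Let $\Omega\subset\mathbb R^d$ be a bounded open convex set that contains 0. Its diameter is $\omega$, and $\Pi$ is the nearest point projection on $\bar\Omega$. We observe $Y=\vartheta+X$, where $\vartheta\in s\bar\Omega$ and $X$ has a distribution $K$ from a family $\mathbf K$. For a Borel estimate $\delta$ put

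$$R(\delta,\vartheta,K)=E|\delta(\vartheta+X)-\vartheta|^2,\qquad R_s(\delta)=\sup_{\vartheta\in s\bar\Omega,\ K\in\mathbf K}R(\delta,\vartheta,K),\qquad R_s=\inf_\delta R_s(\delta).$$

We write $\vartheta=st$ and $Z=X/s$. Limits are taken as $s\to\infty$, and $C$ is a constant that may change from line to line.

Fix a positive definite matrix $\Sigma$ with trace $v$. The *standard case* is $d=1$, $\Omega=(-1,1)$, $\Sigma=1$. We first assume that every $K\in\mathbf K$ satisfies

(a) $EX=0$,

(b) $\Sigma-\Sigma_K$ is nonnegative definite, where $\Sigma_K=EXX^T$.

We shall also use uniform integrability,

(c) $\sup_{K\in\mathbf K}E(|X|^2;|X|>s)\to0$,

or, in the standard case, the weaker requirement

(c′) $\sup_{K\in\mathbf K}\big|E(X|X|;|X|>s)\big|\to0$.

Condition (c) is automatic for a single distribution, and (c′) is automatic for a family of symmetric distributions. Put

$$V_K=E|X|^2,\qquad V_K(s)=E(|X|^2;|X|\le s),\qquad \tau(s)=v-\sup_{K\in\mathbf K}V_K(s).$$

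The role of $\pi^2$ is played by

$$\lambda=\inf\Big\{4\int|\Sigma\nabla\varphi|^2:\ \varphi\in C_c^\infty(\Omega),\ \int\varphi^2=1\Big\}.\tag{2}$$

This is the first Dirichlet eigenvalue of $-4\operatorname{div}(\Sigma^2\nabla\,\cdot\,)$. Its eigenfunction $\phi$ is smooth and positive in $\Omega$. In the standard case $\lambda=\pi^2$ and $\phi(t)=\cos(\pi t/2)$.

Let $\Psi$ be the class of $C^2$ maps $\psi:\mathbb R^d\to\mathbb R^d$ with bounded first and second derivatives. We begin with an elementary bound for the estimates

$$\delta_{s,\psi}(y)=s\,\Pi\big[y/s-s^{-2}\psi(y/s)\big].\tag{3}$$

PROPOSITION 1. *Assume* (a) *and* (b), *and let* $\psi\in\Psi$. *For all large* $s$, *all* $t\in\bar\Omega$ *and all* $K\in\mathbf K$,

$$R(\delta_{s,\psi},st,K)\le V_K-\tfrac34E(|X|^2;|X|>4\omega s)-2E\,Z\cdot[\psi(t+Z)-\psi(t)]+\frac{|\psi(t)|^2}{s^2}+\frac C{s^3}.$$

PROOF. Before projection the error, divided by $s$, is $W=Z-s^{-2}\psi(t+Z)$. After projection its length is at most $\min(|W|,\omega)$. If $|Z|>4\omega$ and $s$ is large then $|W|^2\ge\frac{13}{16}|Z|^2$, so that $\omega^2\le|W|^2-\frac34|Z|^2$. The risk is therefore at most $s^2E|W|^2-\frac34E(|X|^2;|X|>4\omega s)$. Now expand $|W|^2$, and use $EZ=0$ and $E|\psi(t+Z)|^2\le|\psi(t)|^2+C/s$. □

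Define $A\psi=2\operatorname{div}(\Sigma\psi)-|\psi|^2$. For $r>1$ the function $\phi_r(y)=\phi(y/r)$ is smooth and positive near $\bar\Omega$. Choose $\psi_r\in\Psi$ equal to $-2\Sigma\nabla\phi_r/\phi_r$ on $\bar\Omega$. The eigenvalue equation gives

$$A\psi_r=\lambda/r^2\quad\text{on }\bar\Omega.\tag{4}$$

In the standard case $\psi_r(y)=(\pi/r)\tan(\pi y/2r)$ for $|y|\le1$. In that case we choose the extension so that $\psi_r'$ is even, linear on $[1,3]$, nondecreasing on $[3,4]$ and constant on $[4,\infty)$.

THEOREM 2. *Assume* (a) *and* (b).

(i) *Suppose that* (c) *holds, or that* (c′) *holds in the standard case. Then* $\liminf s^2(v-R_s)\ge\lambda$, *and*

$$\lim s^2(v-R_s)=\lambda\quad\textit{if and only if}\quad\tau(s)=o(s^{-2}).$$

*When this is so, the estimates* $\delta_{s,\psi_r}$ *have maximum risk* $R_s+o(s^{-2})$, *provided that* $r=r(s)\downarrow1$ *slowly enough.*

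(ii) *Without* (c) *or* (c′), *and for every* $0<\beta\le2$, *we have* $v-R_s=O(s^{-\beta})$ *if and only if* $\tau(s)=O(s^{-\beta})$.

REMARK. For a single distribution with covariance $\Sigma$ put $p(s)=P(|X|>s)$. Then $\tau(s)=s^2p(s)+2\int_s^\infty xp(x)\,dx$, so the condition in (i) is equivalent to $s^4p(s)\to0$.

PROOF. The argument uses two lemmas, whose proofs are deferred to the Appendix. The first concerns the cross term in Proposition 1.

LEMMA 3. *Under* (c), *for every* $\psi\in\Psi$,

$$s^2E\,Z\cdot[\psi(t+Z)-\psi(t)]=\operatorname{tr}[\Sigma_K\psi'(t)]+o(1)$$

*uniformly in* $t\in\bar\Omega$ *and* $K\in\mathbf K$. *Under* (c′), *in the standard case, this holds for* $\psi=\psi_r$ *with* $\ge$ *in place of equality.*

By (b), $|\operatorname{tr}[(\Sigma-\Sigma_K)\psi_r'(t)]|\le C(v-V_K)$. Proposition 1, Lemma 3 and (4) thus give, uniformly in $t$ and $K$,

$$v-R(\delta_{s,\psi_r},st,K)\ge\Big(1-\frac C{s^2}\Big)(v-V_K)+\tfrac34E(|X|^2;|X|>4\omega s)+\frac{\lambda}{r^2s^2}-o(s^{-2}).$$

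For large $s$ the first two terms add up to at least $\frac34\tau(4\omega s)$. If $r=r(s)\downarrow1$ slowly enough, it follows that

$$s^2(v-R_s)\ge s^2[v-R_s(\delta_{s,\psi_r})]\ge\lambda+\tfrac34s^2\tau(4\omega s)-o(1).\tag{5}$$

This proves the first assertion of (i) and the necessity of $\tau(s)=o(s^{-2})$. Necessity in (ii) follows from Proposition 1 with $\psi=0$.

We turn to sufficiency. Choose $\delta_s$ with $R_s(\delta_s)\le R_s+s^{-3}$. After a projection we may assume that its values lie in $s\bar\Omega$. Put

$$h_s(y)=\delta_s(sy)/s,\qquad u_s(y)=y-h_s(y),\qquad E_\eta(\,\cdot\,)=E(\,\cdot\,;|Z|\le\eta).$$

The error of $\delta_s$ is $s[Z-u_s(t+Z)]$. Discarding the loss on $\{|Z|>\eta\}$ we get, for all $t\in\bar\Omega$ and $K\in\mathbf K$,

$$E_\eta\big[|u_s(t+Z)|^2-2Z\cdot u_s(t+Z)\big]\le s^{-2}[R_s(\delta_s)-V_K(\eta s)].\tag{6}$$

If $g\ge0$ is bounded and vanishes outside $\Omega$, the integral of the left side against $g(t)\,dt$ is

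$$\int(|u_s|^2f-2u_s\cdot m)\,dy,\qquad f(y)=E_\eta\,g(y-Z),\quad m(y)=E_\eta\,Zg(y-Z).\tag{7}$$

LEMMA 4. *Let* $w_s\ge s^{-3}$. *Suppose there are constants* $C,b>0$ *such that, for all large* $s$ *and each* $\eta\in[1/\log s,1]$, *some random vector* $Z$ *satisfies* $P(|Z|\le\eta)\ge\frac12$ *and*

$$|E_\eta Z|+E_\eta|Z|^2\le C\eta^{-b}w_s,\tag{8}$$

$$E_\eta\big[|u_s(t+Z)|^2-2Z\cdot u_s(t+Z)\big]\le C\eta^{-b}w_s^2,\qquad t\in\Omega.\tag{9}$$

*Then* $\int_F|u_s|^2=O(w_s^2)$ *for every compact* $F\subset\Omega$. *Here* $u_s$ *may be any Borel maps with* $|u_s(y)|\le|y|+\omega$.

Suppose that $\tau(s)=O(s^{-\beta})$. Given $s$ and $\eta$, select $K$ with $v-V_K(\eta s)\le\tau(\eta s)+s^{-3}$. By (a) and (b),

$$|E_\eta Z|\le\frac{v-V_K(\eta s)}{\eta s^2},\qquad E_\eta|Z|^2\le\frac v{s^2},\qquad P(|Z|>\eta)\le\frac v{\eta^2s^2}.\tag{10}$$

Since $R_s\le v$, (6) and (10) show that Lemma 4 applies with $w_s=s^{-1-\beta/2}$ and $b=2$.

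Now let $g=\varphi^2$, with $\varphi$ as in (2), and let $F\subset\Omega$ be a compact neighborhood of its support. Fix $\eta$ so small that $f$ and $m$ vanish outside $F$, and select $K$ as above. By (6) and (7),

$$v-R_s\le\tau(\eta s)+2s^{-3}+s^2\int_F(2u_s\cdot m-|u_s|^2f).\tag{11}$$

The matrix $\Sigma-s^2E_\eta ZZ^T$ is nonnegative definite and its trace tends to 0. Also $s^2E_\eta Z\to0$ by (10), and $s^2E_\eta|Z|^3\le\eta v$. Taylor's formula therefore gives

$$\sup|f-g|\to0,\qquad \limsup_{s\to\infty}\ \sup|s^2m+\Sigma\nabla g|\le C\eta,$$

where $C$ does not depend on $\eta$. In particular the last term of (11) is at most $Cw_s\le Cs^{-\beta}$, which completes (ii).

Finally let $\tau(s)=o(s^{-2})$. Then $\beta=2$ is allowed, so $U_s=s^2u_s$ is bounded in $L^2(F)$. Hence (11) yields

$$s^2(v-R_s)\le\int\big(-4\varphi\,U_s\cdot\Sigma\nabla\varphi-\varphi^2|U_s|^2\big)+C\eta+o(1)\le4\int|\Sigma\nabla\varphi|^2+C\eta+o(1).$$

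Let $s\to\infty$, then $\eta\to0$, and take the infimum over $\varphi$. We obtain $\limsup s^2(v-R_s)\le\lambda$. Together with (5) this proves the rest of (i). □

We next find the risk for heavier tails. Let $\mathbf K$ consist of one distribution $K$, whose variance may now be infinite. It is *regularly varying* with index $\alpha>0$ if

$$E\,k(X/s)/p(s)\to\int k\,d\nu$$

for every bounded continuous $k$ that vanishes near 0. Here $\nu$ is a measure on $\mathbb R^d\setminus\{0\}$ with $\nu(rD)=r^{-\alpha}\nu(D)$ and $\nu\{|z|>1\}=1$.

We need three standard consequences [Bingham, Goldie and Teugels (1987), Section 1.5]. First, $E|X|^q<\infty$ for $0<q<\alpha$. Second, by Potter's bound, $p(\eta s)\le C\eta^{-\alpha-1}p(s)$ when $\eta\le1$ and $\eta s$ is large. Third, by Karamata's theorem,

$$V_K-V_K(s)\sim\frac{\alpha}{\alpha-2}s^2p(s)\quad(\alpha>2),\qquad V_K(s)\sim\frac\alpha{2-\alpha}s^2p(s)\quad(\alpha<2).\tag{12}$$

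Let $\mathbf H$ be the class of bounded continuous maps $h:\mathbb R^d\to\mathbb R^d$ with $h(y)=y$ in a neighborhood of $\bar\Omega$. Such a map prescribes the treatment of observations that fall far outside the parameter set. Put

$$Bh(t)=\int\big[|h(t+z)-t|^2-|z|^21(|z|\le1)\big]\,\nu(dz).$$

The integral is finite whenever $h$ is bounded and is the identity near $t$.

THEOREM 5. *Let* $K$ *be regularly varying with index* $0<\alpha\le4$. *Assume that* $EX=0$ *if* $\alpha>1$, *that* $\Sigma=\Sigma_K$ *is nonsingular if* $\alpha>2$, *and that* $s^4p(s)\to\gamma\in(0,\infty]$. *Define*

$$\Lambda=\inf_{h\in\mathbf H,\ \psi\in\Psi}\ \sup_{t\in\bar\Omega}\ \big[Bh(t)-\gamma^{-1}A\psi(t)\big],\tag{13}$$

*the second term being omitted if* $\gamma=\infty$. *Then* $\Lambda$ *is finite and*

$$R_s=V_K(s)+[\Lambda+o(1)]\,s^2p(s).$$

REMARK. For $\alpha<4$ the limit $\gamma=\infty$ exists automatically. By (12) the theorem gives

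$$\begin{aligned}
s^2(v-R_s)&\to\gamma(2-\Lambda), &&\alpha=4,\ \gamma<\infty,\\
v-R_s&\sim\Big(\frac\alpha{\alpha-2}-\Lambda\Big)s^2p(s), &&2<\alpha\le4,\ \gamma=\infty,\\
R_s&\sim\Big(\frac\alpha{2-\alpha}+\Lambda\Big)s^2p(s), &&\alpha<2.
\end{aligned}$$

By (5), the first constant exceeds $\lambda$ and the second is positive. The third is at least $\int_\Omega|z|^2\nu(dz)>0$, as one sees by putting $t=0$ in (13).

PROOF. Only the values of $\psi$ near $\bar\Omega$ enter (13), so we may take $\psi$ to have compact support. The following two lemmas are proved in the Appendix. In them, $\Omega_\varepsilon$ is the set of points at distance greater than $\varepsilon$ from the complement of $\Omega$.

LEMMA 6. *Let* $h\in\mathbf H$, *and let* $\psi\in\Psi$ *have compact support, with* $\psi=0$ *if* $\gamma=\infty$. *Then* $Bh$ *is continuous on* $\bar\Omega$, *and* $\delta(y)=sh(y/s)-\psi(y/s)/s$ *satisfies, uniformly in* $t\in\bar\Omega$,

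$$R(\delta,st,K)=V_K(s)+[Bh(t)-\gamma^{-1}A\psi(t)+o(1)]\,s^2p(s).$$

LEMMA 7. *Let* $\ell=\liminf\,[R_s-V_K(s)]/[s^2p(s)]$. *For every small* $\varepsilon>0$ *there are a bounded continuous* $h$, *equal to the identity on* $\Omega_\varepsilon$, *and a smooth* $\psi$ *on* $\Omega_\varepsilon$, *such that* $Bh-\gamma^{-1}A\psi\le\ell$ *on* $\Omega_\varepsilon$. *In particular* $\ell>-\infty$.

By Lemma 6 the upper limit of $[R_s-V_K(s)]/[s^2p(s)]$ is at most $\Lambda$, and $\Lambda<\infty$. It suffices therefore to prove $\Lambda\le\ell$.

Fix $0<r<1$, choose $\varepsilon$ with $r\bar\Omega\subset\Omega_\varepsilon$, and take $h,\psi$ from Lemma 7. Then $\tilde h(y)=h(ry)/r$ belongs to $\mathbf H$, and some $\tilde\psi\in\Psi$ equals $r\psi(ry)$ near $\bar\Omega$. We have $A\tilde\psi(t)=r^2A\psi(rt)$ and, by the homogeneity of $\nu$,

$$B\tilde h(t)=r^{\alpha-2}\Big[Bh(rt)+\int_{r<|z|\le1}|z|^2\nu(dz)\Big].$$

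The term in $\psi$ is present only if $\alpha=4$, and then $r^2=r^{\alpha-2}$. Hence $\Lambda\le r^{\alpha-2}(\ell+r^{-\alpha}-1)$. Let $r\uparrow1$. □

In the standard case the constant has a Bayesian form, which also identifies the limits of least favorable distributions. Here $\nu$ has density $n(z)=\alpha\kappa_\pm|z|^{-1-\alpha}$ for $\pm z>0$, where $\kappa_++\kappa_-=1$. For a distribution $G$ on $[-1,1]$ let $I(G)$ be its Fisher information as a distribution on the line. For $|y|>1$ put

$$f_G(y)=\int n(y-t)\,G(dt),\qquad m_G(y)=\int(y-t)\,n(y-t)\,G(dt),$$

and define, with $0/0=0$,

$$J(G)=\int_{|y|>1}\frac{m_G(y)^2}{f_G(y)}\,dy .$$

PROPOSITION 8. *Consider the standard case with a single* $K$ *of mean* 0 *and variance* 1. *Let* $G^*$ *denote any weak limit point of priors* $G_s$ *for* $\vartheta/s$ *whose Bayes risks are* $R_s-o(1-R_s)$.

(i) *If* $s^4p(s)\to0$, *then* $G^*$ *has density* $\cos^2(\pi t/2)$.

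(ii) *If* $K$ *is as in Theorem 5 with* $\gamma<\infty$, *then* $s^2(1-R_s)\to\min_G[I(G)+\gamma J(G)]$, *and* $G^*$ *is a minimizer.*

(iii) *If* $K$ *is as in Theorem 5 with* $\alpha>2$ *and* $\gamma=\infty$, *then* $(1-R_s)/[s^2p(s)]\to\min_GJ(G)$, *and* $G^*$ *is a minimizer. Every minimizer of* $J$ *is purely atomic. It has infinitely many atoms, and they have no accumulation point in* $(-1,1)$.

The proof is in the Appendix. The use of analyticity to show that a least favorable distribution is discrete goes back to Ghosh (1964).

It remains to compare the hypotheses of Theorem 2 with those of Melkman and Ritov. Their bound on a moment of order greater than 2 implies (c). Their other condition supplies $K_j\in\mathbf K$ with bounded fourth moments and variances tending to 1. A subsequence converges weakly to a law $K_\infty$ with variance 1 and finite fourth moment, and along it $\liminf V_{K_j}(s)\ge\int_{|x|<s}x^2K_\infty(dx)$. Hence $\tau(s)\le\int_{|x|\ge s}x^2K_\infty(dx)=o(s^{-2})$, and their expansion follows from Theorem 2.

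EXAMPLES. A standardized distribution with $p(s)\sim c/(s^4\log s)$ has infinite fourth moment, yet (1) holds for it.

The family of all symmetric distributions with variance 1 satisfies (c′), and $\tau(s)=0$ for $s\ge1$. Thus (1) holds, although $X^2$ is not even uniformly integrable. If symmetry is replaced by $EX=0$ we still have $\tau(s)=0$, but $R_s=s^2/(1+s^2)$ by Proposition 6 of Melkman and Ritov (1987). The side condition in Theorem 2(i) therefore cannot simply be omitted.

For Student's distribution with $\alpha>2$ degrees of freedom, scaled to variance 1, (1) holds exactly when $\alpha>4$. At $\alpha=4$ the order $s^{-2}$ persists, with a constant larger than $\pi^2$. For $2<\alpha<4$ the difference $1-R_s$ is asymptotic to a positive multiple of $s^{2-\alpha}$. For Cauchy errors $R_s/s$ has a finite positive limit. We do not have closed forms for these constants.

## APPENDIX

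PROOF OF LEMMA 3. We have $|\psi(t+z)-\psi(t)-\psi'(t)z|\le C\min(|z|,|z|^2)$. The remainder in the lemma is therefore at most

$$CE\big[|X|^2\min(1,|X|/s)\big]\le Cvs^{-1/2}+CE(|X|^2;|X|>s^{1/2}),$$

which tends to 0 uniformly under (c).

Now assume (c′) and let $\psi=\psi_r$. The function $\psi'$ is even, convex on $[-3,3]$ and nondecreasing on $[0,\infty)$. For $|t|\le1$ write $\psi'(t+x)=k_0(x)+k_1(x)$, with $k_0$ even and $k_1$ odd. Then $k_0(x)\ge\psi'(t)$ for all $x$. For $|x|\le2$ this follows from convexity, and for $|x|>2$ from $|t\pm x|\ge|t|$. Consequently

$$s^2E\,Z[\psi(t+Z)-\psi(t)]=\int_0^1E\,X^2\psi'(t+\xi Z)\,d\xi\ge V_K\psi'(t)+\int_0^1E\,X^2k_1(\xi Z)\,d\xi .$$

Moreover $|k_1'|\le C$, and $k_1'(x)=0$ for $|x|>5$. Let

$$\sigma(s)=\sup_{s'\ge s}\ \sup_{K\in\mathbf K}\big|E(X|X|;|X|>s')\big|.$$

Then $\sigma\le1$ and $\sigma(s)\to0$. Since $k_1$ is odd,

$$\big|E\,X^2k_1(\xi Z)\big|=\Big|\int_0^5k_1'(x)\,E(X|X|;|X|>sx/\xi)\,dx\Big|\le C\int_0^5\sigma(sx)\,dx\to0,$$

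uniformly in $t$, $K$ and $0<\xi\le1$. □

PROOF OF LEMMA 4. Put $N(\varepsilon)=w_s^{-1}(\int_{\Omega_\varepsilon}|u_s|^2)^{1/2}$, and note that $N(\varepsilon)\le Cs^3$. For $\eta\in[1/\log s,1]$ and $\varepsilon>3\eta$ let

$$g(y)=\min\big\{1,\ \eta^{-1}[\operatorname{dist}(y,\Omega^c)-\varepsilon+2\eta]_+\big\}.$$

This function equals 1 on $\Omega_{\varepsilon-\eta}$, vanishes outside $\Omega_{\varepsilon-2\eta}$, and has Lipschitz constant $1/\eta$. Define $f$ and $m$ by (7), using the vector $Z$ that corresponds to $s$ and $\eta$. Then $f\ge\frac12$ on $\Omega_\varepsilon$, and $m$ vanishes outside $\Omega_{\varepsilon-3\eta}$. By (8),

$$|m|\le|E_\eta Z|+\eta^{-1}E_\eta|Z|^2\le C\eta^{-b-1}w_s .$$

Integrating (9) against $g$ and applying the Cauchy–Schwarz inequality, we get $N(\varepsilon)^2\le C\eta^{-b-1}[1+N(\varepsilon-3\eta)]$. Hence

$$[1+N(\varepsilon)]^2\le C\eta^{-b-1}[1+N(\varepsilon-3\eta)].\tag{A.1}$$

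Fix $\varepsilon_0\le1$ with $F\subset\Omega_{\varepsilon_0}$. Put $\eta_j=2^{-j}\varepsilon_0/8$ and $\varepsilon_{j+1}=\varepsilon_j-3\eta_j$, so that $\varepsilon_j>\varepsilon_0/4$ for all $j$. Let $L_j=\log[1+N(\varepsilon_j)]$, and let $j^*$ be the first index with $\eta_{j^*}<1/\log s$. By (A.1), $L_j\le C(1+j)+\frac12L_{j+1}$ for $j<j^*$. Therefore

$$L_0\le C\sum_{j\ge0}(1+j)2^{-j}+2^{-j^*}L_{j^*}\le C+\frac{8\log(1+Cs^3)}{\varepsilon_0\log s},$$

which is bounded as $s\to\infty$. □

The next two proofs use the following observation. Suppose that the Borel functions $k_s$ are uniformly bounded, vanish on a fixed neighborhood of 0, and converge to $k$ uniformly on compact sets. Suppose also that $k$ is continuous off finitely many spheres centered at 0. Then

$$E\,k_s(Z)/p(s)\to\int k\,d\nu.\tag{A.2}$$

Indeed, such spheres are $\nu$-null. Outside a small ball the measures $P(Z\in\cdot)/p(s)$ converge weakly to $\nu$, and so they are tight along any sequence $s\to\infty$.

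PROOF OF LEMMA 6. The risk equals

$$s^2E|h(t+Z)-t|^2-2E\,[h(t+Z)-t]\cdot\psi(t+Z)+s^{-2}E|\psi(t+Z)|^2 .$$

There is $\eta\in(0,1)$ such that $h(t+z)-t=z$ for $|z|\le\eta$ and all $t\in\bar\Omega$. Thus $Bh$ is continuous on $\bar\Omega$, by dominated convergence. Apply (A.2) to the integrand of $Bh(t_s)$, for an arbitrary convergent sequence $t_s\in\bar\Omega$. This shows that the first term is $V_K(s)+[Bh(t)+o(1)]s^2p(s)$, uniformly in $t$.

The other terms occur only if $\gamma<\infty$. Since $\psi$ has compact support, replacing $h(t+Z)-t$ by $Z$ in the second term changes it by $O(p(\eta s))=O(s^{-4})$. The third term is $s^{-2}|\psi(t)|^2+O(s^{-3})$. By $EZ=0$ and Lemma 3, the two terms add up to $-s^{-2}[A\psi(t)+o(1)]$. Finally, $s^{-2}\sim\gamma^{-1}s^2p(s)$. □

PROOF OF LEMMA 7. Take $\delta_s$, $h_s$ and $u_s$ as in the proof of Theorem 2. Inequality (6) required no moment assumption, so it is still valid.

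We first check the hypotheses of Lemma 4 with $w_s=p(s)^{1/2}$ and $Z=X/s$. Take $q=2$ if $\alpha>2$, $q\in(1,\alpha)$ if $1<\alpha\le2$, and $q\in(\alpha/2,\alpha)$ if $\alpha\le1$. Using $EX=0$ when $q>1$, we have for $\eta\le1$

$$|E_\eta Z|+E_\eta|Z|^2\le2\eta^{-1}s^{-q}E|X|^q,\qquad s^{-q}/w_s\to\gamma^{-1/2}.\tag{A.3}$$

This gives (8). By Lemma 6, $R_s(\delta_s)\le V_K(s)+Cs^2p(s)$. Also $V_K(s)-V_K(\eta s)\le s^2p(\eta s)$. Hence (6) and Potter's bound give (9). The remaining hypotheses are clear. Thus $u_s/w_s$ is bounded in $L^2$ on compact subsets of $\Omega$.

Next we average over translations, as in the Hunt–Stein argument. Let $\rho$ be a smooth even density supported in $\{|x|\le\varepsilon\}$. Put $\bar h_s=h_s*\rho$ and $U_s=(u_s*\rho)/w_s$, so that $\bar h_s(y)=y-w_sU_s(y)$. Since

$$\bar h_s(t+z)-t=\int[h_s(t-x+z)-(t-x)]\,\rho(x)\,dx,$$

Jensen's inequality gives

$$s^2E|\bar h_s(t+Z)-t|^2\le R_s+s^{-3},\qquad t\in\Omega_\varepsilon.\tag{A.4}$$

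The maps $\bar h_s$ are uniformly bounded and uniformly Lipschitz on $\mathbb R^d$. On compact subsets of $\Omega_\varepsilon$, $U_s$ and each of its derivatives are bounded uniformly in large $s$. Take a sequence of values of $s$ that realizes the lower limit $\ell$. Along a subsequence, $\bar h_s\to h$ locally uniformly on $\mathbb R^d$, and $U_s\to U$, with all derivatives, locally uniformly on $\Omega_\varepsilon$. As $w_s\to0$, $h$ is the identity on $\Omega_\varepsilon$.

Fix $t\in\Omega_\varepsilon$, and choose $\eta<1$ so that the closed ball of radius $\eta$ about $t$ lies in $\Omega_\varepsilon$. Then

$$\begin{aligned}
\frac{s^2E|\bar h_s(t+Z)-t|^2-V_K(s)}{s^2p(s)}
={}&\frac1{p(s)}E\big[|\bar h_s(t+Z)-t|^2-|Z|^21(|Z|\le1);\ |Z|>\eta\big]\\
&+E_\eta|U_s(t+Z)|^2-\frac2{w_s}E_\eta\,Z\cdot U_s(t+Z).
\end{aligned}$$

By (A.4) the upper limit of the left side is at most $\ell$. The first term on the right tends to $Bh(t)$ by (A.2), and the second tends to $|U(t)|^2$.

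The third term is at most $Cw_s^{-1}(|E_\eta Z|+E_\eta|Z|^2)$ in absolute value. If $\gamma=\infty$ it tends to 0 by (A.3), and so $Bh(t)\le\ell$.

If $\gamma<\infty$ then $E|X|^3<\infty$, whence $s^2E_\eta Z\to0$, $s^2E_\eta ZZ^T\to\Sigma$ and $s^2E_\eta|Z|^3\to0$. By Taylor's formula the third term tends to $-2\gamma^{-1/2}\operatorname{div}(\Sigma U)(t)$. With $\psi=\gamma^{1/2}U$ we obtain $Bh(t)-\gamma^{-1}A\psi(t)\le\ell$. □

PROOF OF PROPOSITION 8. We use two known facts. The first is that $I(G)=\sup_\psi\int A\psi\,dG$, over smooth $\psi$ of compact support [Huber (1981), Chapter 4, Theorem 4.2]. The second is that, among distributions on $[-1,1]$, $I$ has minimum $\pi^2$, attained only at the density $\cos^2(\pi t/2)$ [Huber (1974), Bickel (1981)].

In case (i), Proposition 1 and Lemma 3 bound the Bayes risk of $G_s$ by $1-s^{-2}[\int A\psi\,dG_s-o(1)]$. Theorem 2 then gives $\int A\psi\,dG^*\le\pi^2$ for every $\psi$. So $I(G^*)\le\pi^2$, and (i) follows.

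In cases (ii) and (iii) write $\chi(y)=y-h(y)$ for $h\in\mathbf H$. Then

$$\frac\alpha{\alpha-2}-Bh(t)=T_\chi(t):=\int_{|y|>1}[2(y-t)\chi(y)-\chi(y)^2]\,n(y-t)\,dy .$$

By Theorem 5 and (12), $(1-R_s)/[s^2p(s)]$ tends to

$$M=\sup_{\chi,\psi}\ \min_G\int(T_\chi+\gamma^{-1}A\psi)\,dG .$$

The integral is concave in $(\chi,\psi)$, which ranges over a convex set. It is linear and weakly continuous in $G$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) allows us to interchange the supremum and the minimum.

Now $\int T_\chi\,dG=\int_{|y|>1}(2\chi m_G-\chi^2f_G)\le J(G)$. To see that the supremum over $\chi$ equals $J(G)$, put $\chi_G=m_G/f_G$, with $\chi_G(y)=y$ on a half-line where $n$ vanishes. This function is continuous on $|y|>1$, and $|y-\chi_G(y)|\le1$. Take $\chi=\zeta\chi_G$, where $0\le\zeta\le1$ is continuous, vanishes near $[-1,1]$ and equals 1 for $|y|\ge2$. The integral becomes $\int(2\zeta-\zeta^2)m_G^2/f_G$, which increases to $J(G)$ as $\zeta\uparrow1$ on $|y|>1$. Thus

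$$M=\min_G\,[J(G)+\gamma^{-1}I(G)],$$

the second term again being omitted if $\gamma=\infty$. Bounding the Bayes risk of $G_s$ by means of Lemma 6, we get $\int(T_\chi+\gamma^{-1}A\psi)\,dG^*\le M$ for all $\chi$ and $\psi$. Hence $G^*$ is a minimizer.

It remains to describe a minimizer $G$ of $J$. Its value is finite, since the point mass at 0 gives $\alpha/(\alpha-2)$. Put $T=T_{\chi_G}$ on $(-1,1)$. If a distribution $Q$ has compact support in $(-1,1)$, the ratios $f_Q/f_G$ and $m_Q/m_G$ are bounded where $f_G>0$. We may therefore differentiate under the integral sign:

$$\frac d{d\varepsilon}J\big(G+\varepsilon(Q-G)\big)\Big|_{\varepsilon=0}=\int T\,dQ-J(G).$$

Point masses $Q$ show that $T\ge J(G)$ on $(-1,1)$. If $Q$ is $G$ conditioned on a compact subinterval of positive mass, small negative $\varepsilon$ are also allowed, and the derivative vanishes. Hence $T=J(G)$ at $G$-almost every point of $(-1,1)$.

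By symmetry we may assume $\kappa_+>0$. Write $T=\kappa_+T_++\kappa_-T_-$, according to the contributions of $y>1$ and $y<-1$. With $h_G(y)=y-\chi_G(y)\in[-1,1]$,

$$T_+(t)=\alpha\int_1^\infty\big[(y-t)^2-(h_G(y)-t)^2\big](y-t)^{-1-\alpha}\,dy .$$

This function is analytic on $\mathbb C\setminus[1,\infty)$. For $\operatorname{Re}t\le0$ we have $|y-t|\ge(y+|t|)/\sqrt2$, and so $|T_+(t)|\le C(1+|t|)^{2-\alpha}$. Likewise $T_-$ is analytic on $\mathbb C\setminus(-\infty,-1]$ and bounded for $\operatorname{Re}t\ge0$.

If $T$ were constant on $(-1,1)$, then $T_+$ would extend to a bounded entire function that tends to 0 at $-\infty$. By Liouville's theorem it would vanish identically. But $T_+(t)>0$ for $t<-1$. Thus $T$ is analytic and not constant on $(-1,1)$, and the set where $T=J(G)$ has no accumulation point there. This set, together with $\pm1$, carries $G$.

Finally, $G$ has no atom at 1. Otherwise $m_G^2/f_G=\chi_Gm_G$ would be at least a positive multiple of $(y-1)^{1-\alpha}$ for $y>1$, and $J(G)$ would be infinite. If $G$ had only finitely many atoms, the largest would therefore be some $t_0<1$, and $\chi_G(y)\ge1-t_0$ for $y>1$. It would follow that

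$$2(y-t)\chi_G(y)-\chi_G(y)^2\le-\tfrac12(1-t_0)^2\qquad\text{for }t<1<y\le t+\tfrac14(1-t_0).$$

Then $T(t)\to-\infty$ as $t\uparrow1$, which contradicts $T\ge J(G)$. □
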